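\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\bW}{\mathbf W}
\newcommand{\bv}{\mathbf v}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Ent}{Ent}

\title{Using Optimal Transport to Skip Almost Every Step\\ of a Stochastic Particle Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
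Karris, Nikitopoulos, Kevrekidis, Lee, and Cloninger proposed to accelerate a black-box simulation of $N$ stochastic particles by extrapolating along optimal matchings, and they left its convergence open.
We prove that a nested version of their method converges while performing a vanishing fraction of the micro-scale steps.
This holds for every mean-field diffusion with Lipschitz drift and Lipschitz, uniformly elliptic noise, with no gradient structure and no regularity of the initial data.
We also prove that the basic single-level method converges when the burn-in is long enough.
For Brownian particles in $\R^d$ and time steps proportional to $h$, it does so if and only if $Nh^{d/2}\to\infty$, a range that includes cases where the estimated velocity field diverges.
For constant isotropic noise and large $N$, a two-step variant replaces $n$ micro-scale steps by $O(\sqrt{n\log n})$ at any fixed accuracy.
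The proofs interpret extrapolation as a random change of time in the true dynamics.
\end{abstract}

\tableofcontents

\section{Introduction}

We study the following prediction problem.
A system of $N$ random particles in $\R^d$ is available only through a micro-scale simulator $E_h$, which advances a given configuration by a short time $h$.
We want the empirical measure $\mu_T^N$ at a much later time $T$, and we would like to call $E_h$ far fewer than $T/h$ times.

Karris, Nikitopoulos, Kevrekidis, Lee, and Cloninger \cite{KNKLC} proposed a method that fits no model and uses no summary statistics.
Given an empirical measure $\nu$, they compute an optimal matching $\mathcal T$ from $\nu$ to $E_h(\nu)$ and take the Euler step
\begin{equation}\label{eq:euler}
 \nu\mapsto(\id+H\bv^{h,N})_\#\nu,\qquad \bv^{h,N}:=\frac{\mathcal T-\id}{h}.
\end{equation}
Between Euler steps, the simulator runs for a burn-in time $H_R$.
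Their convergence theorem concerns exact, smooth velocity fields.
For particle systems they give experiments, and they leave open whether the method converges, how large $h$ must be, and why the burn-in helps.
Behind these questions is a more basic one: how much of a stochastic simulation can optimal transport replace?

There are two obstacles to an answer.
First, a matching moves particles by at least the interparticle distance, so $\bv^{h,N}$ carries noise of size at least $N^{-1/d}/h$.
Second, diffusion has no separation of time scales.
When the method is linearized for the heat equation, with $h\ll H$, one cycle multiplies a mode with decay rate $\xi$ by $(1-H\xi)e^{-H_R\xi}$.
This exceeds one in modulus for some $\xi$ once $H>3.6H_R$ (compare \cite{GK03a,GK03b}), so one should expect \eqref{eq:euler} to save only a bounded factor.

We show that optimal matchings can nevertheless replace almost the whole simulation.
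Let $\omega$ measure how far the simulator is from an Euler--Maruyama step (Assumption \ref{ass}), and set
\begin{equation}\label{eq:eta}
 \eta:=h+\omega+(Nh^{d/2})^{-2/(d+4)}.
\end{equation}
Our main result, Theorem \ref{thm:main}, gives a prediction of $\mu_T^N$ with
\[
 \text{mean squared Wasserstein error}\ \le C\eta^c,\qquad
 \text{number of calls to }E_h\ \le C\eta^c\,T/h,
\]
for some $c>0$.
The drift need not be a gradient, and the noise may be anisotropic and depend on the whole particle distribution.
To advance by a given time, the algorithm proceeds recursively:
\begin{enumerate}
 \item Divide slightly less than that time into a fixed number of pieces.
 \item Predict the first quarter of the pieces with a tightened tolerance. This is the burn-in.
 \item Predict the remaining pieces with a relaxed tolerance.
 \item Match the initial and final clouds optimally, and extrapolate over the time that is left.
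\end{enumerate}
Section \ref{subsec:algorithm} gives the precise version.

The analysis never estimates a velocity field.
We show that any sequence of extrapolations follows the true dynamics run for a random time, with a squared error controlled by a weighted sum of the matching costs.
We then show that diffusion makes matching costs over short times small in comparison with those over longer times.
These two estimates control each other, and together they close an induction over time scales.

\subsection{Relation to Other Multi-scale Methods}

Projective integration and its nested, or telescopic, form are due to Gear and Kevrekidis \cite{GK03a,GK03b}, who analyzed their linear stability for deterministic problems.
We take the idea of nesting from them.
Extrapolation of sorted particles in one dimension goes back to \cite{SGOK}, and optimal transport timesteppers are used to compute steady states in \cite{VKCK}.
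Convergence is known for micro-macro acceleration, which extrapolates a chosen family of moments and then reconstructs a distribution \cite{DSZ,LSZ}.

Two works are especially close to ours.
Li, Cheng, and Wong \cite{LCW} find minimax rates for estimating a smooth transport velocity from one short burst, using a spectrally truncated estimator, and they bound the error of one forecast.
We treat unregularized matchings and the iterated method, in which the simulator is restarted from its own predictions.
Gallou\"et, Natale, and Todeschi \cite{GNT} combine Wasserstein extrapolation with implicit steps and prove convergence for gradient flows.
Their setting is deterministic, and their extrapolation factor is fixed.

For constant isotropic noise, our two-step method has the form of Nesterov's iteration \cite{Nes}, and we use the energy estimate familiar from \cite{BT}.
Wasserstein versions of that iteration have been studied for minimizing a functional \cite{TLG,NNPFKL,UFFFI}, whereas we must follow a whole trajectory.
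Square-root savings for linear parabolic problems are classical \cite{HS}.
Our random clock is in the spirit of the transmutation formulas of Kac \cite{Kac} and Carne \cite{Car}.
Matchings between a cloud and its Gaussian perturbation are studied in \cite{KNW} with the aim of recovering the labels.

As in \cite{KNKLC}, we regard $N$ as given and count only calls to $E_h$, not the cost of the matchings.
The exponent $c$ that we obtain for general noise is very small, and we make no claim that it is optimal.

\subsection{Major Contributions}
\begin{itemize}
 \item We prove that nested extrapolation converges using a vanishing fraction of the micro-scale steps (Theorem \ref{thm:main}). A qualitative version needs no ellipticity and no relation between $N$ and $h$ (Corollary \ref{cor:all}).
 \item We bound the error of every extrapolation scheme in terms of its matching costs (Theorem \ref{thm:error}).
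 \item We prove that the method \eqref{eq:euler} converges for finite particle systems when $H_R$ is a large enough multiple of $H$ (Theorem \ref{thm:single}).
 \item We obtain a nearly quadratic saving for constant isotropic noise (Theorem \ref{thm:iso}).
 \item We show that $h\gg N^{-2/d}$ is the exact condition on the step size for Brownian particles (Theorem \ref{thm:lower} and Corollary \ref{cor:iff}).
\end{itemize}

\section{Preliminaries}

\subsection{Optimal Transport Background}

A \emph{cloud} is a measure $\nu=\frac1N\sum_i\delta_{x_i}$ on $\R^d$.
For $x\in(\R^d)^N$ we write $\|x\|^2:=\frac1N\sum_i|x_i|^2$.
The distance $W_2$ between two clouds is the minimum of $\|x-y\|$ over their labelings.
For $\nu\in\cP_2(\R^d)$, set $M(\nu):=1+\int|x|^2d\nu$.
For random elements $\nu,\nu'$ of $\cP_2(\R^d)$, set
\[
 \bW(\nu,\nu'):=\inf\big(\E\,W_2^2(\nu,\nu')\big)^{1/2},
\]
where the infimum is over couplings of their laws.
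This is the Wasserstein metric over $(\cP_2(\R^d),W_2)$.

\begin{defn}
Let $\nu^-,\nu$ be clouds, labeled by a fixed measurable rule so that $\|x-x^-\|=W_2(\nu^-,\nu)$.
For $\beta\ge0$, the \emph{extrapolation} $\Ext_\beta(\nu^-,\nu)$ is the cloud of the points $x_i+\beta(x_i-x_i^-)$.
\end{defn}

The Euler step \eqref{eq:euler} is $\Ext_\beta(\nu,E_h(\nu))$ with $\beta=H/h-1$.

Let $g_u$ be the density of $\mathcal N(0,uI_d)$.
Write $\Ent(\rho):=\int\rho\log\rho$ and $\mathcal I(\rho):=\int|\nabla\rho|^2/\rho$.
Comparison with $g_1$ gives $\Ent(\rho)\ge-C_dM(\rho)$.
We use two standard results, valid in every dimension.

\begin{thm}[Section 11.2 in \cite{AGS}]\label{thm:evi}
If $\mu,\rho\in\cP_2(\R^d)$, $\Ent(\rho)<\infty$, and $u>0$, then
\[
 W_2^2(\mu*g_u,\rho)+u\Ent(\mu*g_u)\le W_2^2(\mu,\rho)+u\Ent(\rho).
\]
\end{thm}

\begin{thm}[HWI inequality \cite{OV}]\label{thm:hwi}
If $\rho,\rho'\in\cP_2(\R^d)$ are smooth positive densities with finite entropy, then $\Ent(\rho)-\Ent(\rho')\le W_2(\rho,\rho')\sqrt{\mathcal I(\rho)}$.
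\end{thm}

\subsection{Particle Systems and Micro-scale Simulators}

The system to be predicted is
\begin{equation}\label{eq:sde}
 dZ_i=b(Z_i,\mu_t^N)\,dt+\sigma(Z_i,\mu_t^N)\,dB_i,\qquad \mu_t^N:=\frac1N\sum_{i=1}^N\delta_{Z_i(t)},
\end{equation}
where the $B_i$ are independent Brownian motions in $\R^{d'}$ and $\mu_0^N=\nu_0$ is any deterministic cloud.

\begin{ass}\label{ass}
The coefficients $b,\sigma$ are Lipschitz on $\R^d\times(\cP_2(\R^d),W_2)$, and $A:=\sigma\sigma^\top$ satisfies $\lambda I_d\le A\le\Lambda I_d$ with $\lambda>0$.
A call to $E_h$ at a configuration $x$ with cloud $\nu$ returns
\[
 x_i'=x_i+h\,b(x_i,\nu)+\sqrt h\,\sigma(x_i,\nu)\xi_i+r_i .
\]
Given the history $\cF$ before the call, the $\xi_i$ are independent standard Gaussians, and
\[
 \E\big[\|r\|^2\,\big|\,\cF\big]\le\omega hM(\nu),\qquad \big\|\E[r\,|\,\cF]\big\|^2\le\omega h^2M(\nu).
\]
\end{ass}

The Euler--Maruyama method has $\omega=0$.
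The remainder $r$ may depend on the noise and on hidden variables (see Section \ref{subsec:additional}).
Assumption \ref{ass} is in force throughout, and $\eta$ is given by \eqref{eq:eta}.
Unless stated otherwise, positive constants $C,c,L,\eta_0$ depend only on $d,d',T,\lambda,\Lambda,|b(0,\delta_0)|$, and the Lipschitz constants.
We always assume $\eta\le\eta_0$, and we decrease $\eta_0\le1$ finitely many times.

The coefficients of \eqref{eq:sde} are Lipschitz for $\|\cdot\|$ uniformly in $N$.
Hence, if $Z(0)=x$ has cloud $\nu$, It\^o's formula and Gronwall's inequality give $\E M(\mu_s^N)\le e^{Ls}M(\nu)$.
For $s\le2$ they also give $\E\|Z(s)-x\|^2\le CsM(\nu)$, and therefore
\begin{equation}\label{eq:freeze}
 \E\|Z(s)-x-\sigma(x,\nu)B(s)\|^2\le Cs^2M(\nu),\qquad
 \|\E Z(s)-x-sb(x,\nu)\|^2\le Cs^3M(\nu).
\end{equation}

\begin{lem}\label{lem:coupling}
\emph{(i)} If $E_h$ is called at a random cloud $\nu$, then for every $s\ge0$,
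\[
 \bW^2(E_h(\nu),\mu_{s+h}^N)\le e^{Lh}\big(\bW^2(\nu,\mu_s^N)+C_1h\eta\,\E M(\nu)\big).
\]
\emph{(ii)} If $0<t\le T$ and $0\le s\le4t$, then $\bW^2(\mu_s^N,\mu_t^N)\le CM(\nu_0)(s-t)^2/t$.
\end{lem}

\begin{proof}
Both parts use synchronous coupling, as in \cite{Szn}.
For (i), use extra independent randomness to couple $\nu$ optimally with a copy of $\mu_s^N$, and label that copy $z$ so that $\|x-z\|$ is the $W_2$ distance.
Condition on $\cF$ and $z$.
Let $Y,Z$ solve \eqref{eq:sde} from $x,z$, driven by the same Brownian motions with $B_i(h)=\sqrt h\,\xi_i$.
Then $D:=Y(h)-Z(h)$ satisfies
\[
 \E\|D\|^2\le e^{Ch}\|x-z\|^2,\qquad \E\|D-(x-z)\|^2\le Ch\|x-z\|^2.
\]
By \eqref{eq:freeze}, $R:=x'-Y(h)$ satisfies $\E\|R\|^2\le Ch\eta M(\nu)$ and $\|\E R\|^2\le Ch^2\eta M(\nu)$.
Thus $|\E\langle R,D\rangle|\le Ch\sqrt{\eta M(\nu)}\,\|x-z\|$, and expanding $\E\|D+R\|^2$ proves (i).

For (ii), put $a=s/t$.
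The process $Z(a\,\cdot)$ solves \eqref{eq:sde} in law with coefficients $ab$ and $\sqrt a\,\sigma$.
Drive both equations by the same noise.
Since $|\sqrt a-1|\le|a-1|$, Gronwall's inequality bounds their mean squared distance at time $t$ by $CM(\nu_0)(a-1)^2t$.
\end{proof}

\section{Extrapolation Methods on the Wasserstein Manifold}

\subsection{Motivation from Euclidean Space}

Let $x^+=x+\beta(x-x^-)$.
A particle at $x$ that jumps to $x^+$ with probability $1/(1+\beta)$, and back to $x^-$ otherwise, makes a jump of mean zero.
Equivalently, for every $z$,
\begin{equation}\label{eq:identity}
 |x^+-z|^2+\beta|x^--z|^2=(1+\beta)|x-z|^2+\beta(1+\beta)|x-x^-|^2.
\end{equation}
Imagine that a particle sent back to $x^-$ must repeat the simulation and try again.
The number of repetitions is geometric with mean $\beta$.
Extrapolation then amounts to running the true dynamics for a random extra time and adding centered errors, which accumulate only through their variances.

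For clouds, let $\nu^+=\Ext_\beta(\nu^-,\nu)$ and let $\zeta$ be any random cloud.
Couple $\zeta$ optimally with $\nu$, label it optimally against $\nu$, and average \eqref{eq:identity}.
The induced couplings with $\nu^\pm$ need not be optimal, so we obtain
\begin{equation}\label{eq:ext}
 \bW^2(\nu^+,\zeta)+\beta\,\bW^2(\nu^-,\zeta)\le(1+\beta)\bW^2(\nu,\zeta)+\beta(1+\beta)\,\E W_2^2(\nu^-,\nu).
\end{equation}
This is the usual nonnegative curvature inequality for $W_2$ (Section 7.3 of \cite{AGS}).

\subsection{An Error Bound for Every Scheme}

\begin{defn}
A \emph{scheme} is a deterministic list of instructions producing clouds $\nu_1,\dots,\nu_k$ from $\nu_0$.
It carries a \emph{clock} $t_i$, a \emph{clock variance} $v_i$, and a \emph{defect} $q_i$, all zero at $i=0$.
Each instruction is of one of two types.
\begin{itemize}
 \item A micro-scale step $\nu_i=E_h(\nu_{i-1})$, with $t_i=t_{i-1}+h$, $v_i=v_{i-1}$, and $q_i=q_{i-1}$.
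 \item An extrapolation $\nu_i=\Ext_\beta(\nu_l,\nu_{i-1})$ for some $l\le i-1$ and $\beta\ge0$, with
 \begin{align*}
  t_i&=t_{i-1}+\beta(t_{i-1}-t_l),\\
  v_i&=v_{i-1}+\beta(v_{i-1}-v_l)+\beta(1+\beta)(t_{i-1}-t_l)^2,\\
  q_i&=q_{i-1}+\beta(q_{i-1}-q_l)+\beta(1+\beta)W_2^2(\nu_l,\nu_{i-1}).
 \end{align*}
\end{itemize}
\end{defn}

All three sequences are nondecreasing, and they add when schemes are run one after another.
Only $q_i$ is random, and it can be computed during the run.
We write $\overline M:=\max_{i\le k}\E M(\nu_i)$, which is finite.

\begin{thm}\label{thm:error}
Every scheme with $0<t_k\le T$ satisfies
\begin{align}
 \overline M&\le C\big(M(\nu_0)+\E q_k\big),\label{eq:moment}\\
 \bW^2(\nu_k,\mu_{t_k}^N)&\le C\,\E q_k+C(\eta+v_k/t_k)M(\nu_0).\label{eq:error}
\end{align}
Moreover, there is a deterministic $s\in[0,4t_k]$ with $|s-t_k|\le2\sqrt{v_k}$ such that
\begin{equation}\label{eq:shift}
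 \bW^2(\nu_k,\mu_s^N)\le C\big(\E q_k+\eta t_kM(\nu_0)\big).
\end{equation}
\end{thm}

To prove this, we first construct the random clock.
Define the deterministic quantities
\[
 \phi_i(s):=e^{-Ls}\,\bW^2(\nu_i,\mu_s^N),\qquad \bar q_i:=\E q_i+C_1\eta\overline Mt_i .
\]
Each $\phi_i$ is nonnegative and bounded on $[0,\infty)$.

\begin{lem}\label{lem:clock}
For each $1\le i\le k$ there is a random variable $\theta_i\ge0$, with mean $t_i-t_{i-1}$ and variance $v_i-v_{i-1}$, such that
\[
 \E\,\phi_i(s+\theta_i)\le\phi_{i-1}(s)+\bar q_i-\bar q_{i-1}\qquad\text{for all }s\ge0.
\]
\end{lem}

\begin{proof}
We use induction on $i$.
For a micro-scale step, take $\theta_i=h$ and apply Lemma \ref{lem:coupling}(i).

For an extrapolation, let $\Theta$ be a sum of independent copies of $\theta_{l+1},\dots,\theta_{i-1}$, and put $(\mathcal Rf)(s):=\E f(s+\Theta)$.
The induction hypothesis gives $\mathcal R\phi_{i-1}\le\phi_l+\bar q_{i-1}-\bar q_l$.
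Insert this into \eqref{eq:ext} with $\zeta=\mu_s^N$.
With $p=1/(1+\beta)$, the recursions for $t_i$ and $q_i$ give
\[
 p\,\phi_i+(1-p)\mathcal R\phi_{i-1}\le\phi_{i-1}+p(\bar q_i-\bar q_{i-1}).
\]
Apply $(1-p)^j\mathcal R^j$ and sum over $j\ge0$.
The terms containing $\phi_{i-1}$ telescope, leaving
\[
 \sum_{j\ge0}p(1-p)^j\mathcal R^j\phi_i\le\phi_{i-1}+\bar q_i-\bar q_{i-1}.
\]
We may therefore take $\theta_i$ to be the sum of $J$ independent copies of $\Theta$, where $J$ is independent and $\Pr(J=j)=p(1-p)^j$.
Since $J$ has mean $\beta$ and variance $\beta(1+\beta)$, this sum has mean $\beta\,\E\Theta$ and variance $\beta\operatorname{Var}\Theta+\beta(1+\beta)(\E\Theta)^2$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:error}]
Let $\tau$ be a sum of independent copies of $\theta_1,\dots,\theta_i$.
It has mean $t_i$ and variance $v_i$, and $\E\phi_i(\tau)\le\bar q_i$ because $\phi_0(0)=0$.
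By the inequalities of Markov and Chebyshev, with probability at least $1/2$ we have both $\tau\le4t_i$ and $|\tau-t_i|\le2\sqrt{v_i}$.
Some number $s$ with these two properties thus satisfies $\phi_i(s)\le2\bar q_i$, and so
\begin{equation}\label{eq:raw}
 \bW^2(\nu_i,\mu_s^N)\le C(\E q_i+\eta t_i\overline M).
\end{equation}
Since $\E M(\nu_i)\le2\E M(\mu_s^N)+2\bW^2(\nu_i,\mu_s^N)$, we get $\overline M\le C(M(\nu_0)+\E q_k+\eta\overline M)$.
This proves \eqref{eq:moment} for small $\eta_0$.
Substituting \eqref{eq:moment} into \eqref{eq:raw} gives \eqref{eq:shift}, and Lemma \ref{lem:coupling}(ii) then gives \eqref{eq:error}.
\end{proof}

We will use Theorem \ref{thm:error} in the following form, obtained by absorbing $\overline M$ in \eqref{eq:moment}: if $\eta\le\epsilon\le\eta_0$, then
\begin{equation}\label{eq:use}
 \E q_k\le C\epsilon\overline M\ \text{ and }\ v_k\le C\epsilon t_k
 \quad\Longrightarrow\quad \bW^2(\nu_k,\mu_{t_k}^N)\le C'\epsilon M(\nu_0).
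\end{equation}

\subsection{The Smoothing Effect of a Burn-in}

It remains to show that matching costs are small.
For $\nu\in\cP_2(\R^d)$, define
\[
 G_u\nu:=\int\mathcal N\big(x,uA(x,\nu)\big)\,d\nu(x),\qquad
 \Delta_t(\nu):=\sup_{0\le u\le t}W_2(\nu,G_u\nu).
\]
Thus $\Delta_t(\nu)$ measures how far diffusion moves the distribution in time $t$.
Individual particles move by about $\sqrt t$, so $\Delta_t^2\le Ct$, but a distribution that is smooth at that scale moves much less.
Since $A^{1/2}$ is Lipschitz, so is $G_u$, and
\begin{equation}\label{eq:lip}
 |\Delta_t(\nu)-\Delta_t(\nu')|\le CW_2(\nu,\nu')\qquad(t\le8).
\end{equation}

\begin{prop}\label{prop:key}
There is an integer $C_*\ge4$ with the following property.
Suppose a scheme takes a deterministic cloud $\nu$ to $\nu'$, with clock $t\in[h,1]$, clock variance at most $t^2/16$, and defect $q$.
Set $\mathcal E:=\E q+t(t+\eta)M(\nu)$.
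Then
\begin{align}
 \E M(\nu')&\le C_*\big(M(\nu)+\E q\big),\label{eq:k1}\\
 \E W_2^2(\nu,\nu')&\le C_*\big(\Delta_t(\nu)^2+\mathcal E\big),\label{eq:k2}\\
 \E\Delta_\tau(\nu')^2&\le C_*\big((\tau/t)^2\Delta_t(\nu)^2+\mathcal E\big)\qquad(0<\tau\le2t).\label{eq:k3}
\end{align}
\end{prop}

Assumption \ref{ass} is preserved by conditioning on the past, so the proposition also applies conditionally to a scheme started in the middle of a run.
The important feature of \eqref{eq:k3} is the factor $(\tau/t)^2$, where Brownian scaling would give only $\tau/t$.
The proof needs one analytic lemma and one sampling lemma.

\begin{lem}\label{lem:smooth}
For a cloud $\nu$, $0<u\le2$, and $0<\tau\le4u$,
\[
 \Delta_\tau(G_u\nu)\le C\frac\tau u\Delta_u(\nu)+Cu,\qquad \Delta_{2u}(\nu)\le C\Delta_u(\nu)+Cu.
\]
\end{lem}

\begin{proof}
Let $\widetilde A$ be a mollification of $A(\cdot,\nu)$ at scale $\sqrt u$.
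It has the same ellipticity bounds, and
\[
 |\widetilde A-A(\cdot,\nu)|\le C\sqrt u,\qquad|\nabla\widetilde A|\le C,\qquad|\nabla^2\widetilde A|\le C/\sqrt u.
\]
Let $S_s$ be the semigroup of $\partial_s\rho=\frac12\nabla\cdot(\widetilde A\nabla\rho)$, and put $\rho_s=S_s\nu$.
The associated diffusion is $dX=\frac12(\nabla\cdot\widetilde A)(X)\,ds+\widetilde A^{1/2}(X)\,dB$.
For $s\le5u$, synchronous coupling shows that $S_s$ is $W_2$-Lipschitz with constant $e^{C(1+u^{-1/2})s}\le C$.
Comparing $X_s$ with $X_0+A^{1/2}(X_0,\nu)B_s$ gives
\begin{equation}\label{eq:aux}
 W_2(\rho_s,G_s\nu)\le Cu\qquad(s\le5u).
\end{equation}
In particular, $w:=\sup_{s\le u}W_2(\rho_s,\rho_u)\le2\Delta_u(\nu)+Cu$.

For $s>0$, the density $\rho_s$ is a finite mixture of fundamental solutions of a smooth, uniformly parabolic equation.
It has two-sided Gaussian bounds, and its derivatives have Gaussian upper bounds.
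We may therefore differentiate $Y(s):=\Ent(\rho_s)-\Ent(\rho_u)$ and integrate by parts.
For $0<s<u$, Theorem \ref{thm:hwi} gives
\[
 -Y'(s)=\frac12\int\frac{\nabla\rho_s\cdot\widetilde A\nabla\rho_s}{\rho_s}\ge\frac\lambda2\mathcal I(\rho_s)\ge\frac{\lambda Y(s)^2}{2w^2}.
\]
Hence $(1/Y)'\ge\lambda/(2w^2)$, so $Y(u/2)\le4w^2/(\lambda u)$.
As $Y(u)=0$, there is $s_0\in[u/2,u]$ with $-Y'(s_0)\le Cw^2/u^2$.

The curve $\rho_s$ solves the continuity equation with velocity $-\frac12\widetilde A\nabla\log\rho_s$, whose squared $L^2(\rho_s)$ norm is at most $-\frac\Lambda2Y'(s)$.
This bounds the squared $W_2$ speed of the curve (Theorem 8.3.1 in \cite{AGS}).
For $s\le4u$, divide $[u,u+s]$ into $n$ equal pieces and use the Lipschitz bound on the semigroup to get
\[
 W_2(\rho_u,\rho_{u+s})\le C\limsup_{n\to\infty}\,nW_2(\rho_{s_0},\rho_{s_0+s/n})\le Csw/u.
\]
By \eqref{eq:aux}, $W_2(G_u\nu,G_{u+s}\nu)\le C(s/u)\Delta_u(\nu)+Cu$.
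This gives the second claim.
The first follows because $W_2(G_sG_u\nu,G_{u+s}\nu)\le C\sqrt{su}$.
Indeed, these two measures differ only in where the covariance of the second Gaussian increment is evaluated, and the two arguments of $A$ are at root mean square distance at most $C\sqrt u$.
\end{proof}

\begin{lem}\label{lem:sample}
Let $x$ have cloud $\nu$, let $0<u\le2$, and let $\nu^u$ be the cloud of the points $x_i+\sqrt u\,\sigma(x_i,\nu)\xi_i$, with independent standard Gaussians $\xi_i$.
With $\gamma=2/(d+4)$,
\[
 \E W_2^2(\nu^u,G_u\nu)\le Cu(Nu^{d/2})^{-\gamma}M(\nu).
\]
\end{lem}

\begin{proof}
We localize the argument of Horowitz and Karandikar \cite{HK}.
First consider $n$ independent points with uniformly bounded moments of order $d+5$.
Round their empirical measure and their average law to a grid of mesh $\varepsilon\le1$, obtaining weights $\hat p_z$ and $p_z$.
Independence gives $\E|\hat p_z-p_z|\le\sqrt{p_z/n}$.
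Leaving the common mass in place and using Cauchy--Schwarz,
\[
 \E W_2^2(\hat p,p)\le2\sum_z|z|^2\sqrt{p_z/n}
 \le\frac C{\sqrt n}\Big(\sum_z(1+|z|)^{-d-1}\Big)^{1/2}\le Cn^{-1/2}\varepsilon^{-d/2}.
\]
Rounding costs $C\varepsilon^2$.
With $\varepsilon=n^{-1/(d+4)}$, the empirical measure is within $Cn^{-\gamma}$ of the average law in $\E W_2^2$.

Now tile $\R^d$ by cubes $Q$ of side $\sqrt u$ with centers $z_Q$, and let $p_Q$ be the fraction of the $x_i$ in $Q$.
Apply the preceding bound to the particles starting in each cube, after translating by $z_Q$ and scaling by $\sqrt u$.
Joint convexity of $W_2^2$ gives $\E W_2^2(\nu^u,G_u\nu)\le CuN^{-\gamma}\sum_Qp_Q^{1-\gamma}$.
By H\"older's inequality,
\[
 \sum_Qp_Q^{1-\gamma}\le\Big(\sum_Qp_Q(1+|z_Q|^2)\Big)^{1-\gamma}\Big(\sum_Q(1+|z_Q|^2)^{-\frac{d+2}2}\Big)^\gamma\le CM(\nu)u^{-d\gamma/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
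Apply Theorem \ref{thm:error} with $T=1$ and $\nu_0=\nu$.
This gives \eqref{eq:k1}, together with a time $s\in[t/2,3t/2]$ satisfying \eqref{eq:shift}.
Since $s\ge h/2$, \eqref{eq:freeze} and Lemma \ref{lem:sample} give $\E W_2^2(\mu_s^N,G_s\nu)\le Ct(t+\eta)M(\nu)$.
The measure $G_s\nu$ is deterministic, so the triangle inequality for $\bW$ yields
\[
 \E W_2^2(\nu',G_s\nu)\le C\mathcal E .
\]
By Lemma \ref{lem:smooth}, $W_2(\nu,G_s\nu)\le\Delta_s(\nu)\le C\Delta_t(\nu)+Ct$, which proves \eqref{eq:k2}.
The same lemma gives $\Delta_\tau(G_s\nu)\le C(\tau/t)\Delta_t(\nu)+Ct$, and \eqref{eq:k3} follows from \eqref{eq:lip}.
\end{proof}

\section{Euler-type Methods for General Particle Systems}

\subsection{Detailed Description of the Nested Algorithm}\label{subsec:algorithm}

Fix
\[
 P:=204\,C_*,\qquad m:=P^2,\qquad \alpha_j:=P^{-5-j}\quad(j\ge0).
\]
We may increase $C_*$ freely, so the algorithm needs only an upper bound for it.
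The scheme $\cA(n,j)$ advances a cloud $\nu$ by time $nh$ at tolerance $\alpha_j$.
If $n<8m$, it performs $n$ micro-scale steps.
Otherwise:
\begin{enumerate}
 \item Set $n':=\lceil n/(1+\alpha_j)\rceil$, and write $n'=n_1+\dots+n_{4m}$ with integers $n_i$ that differ by at most one.
 \item Starting from $\nu^{(0)}:=\nu$, obtain $\nu^{(i)}$ from $\nu^{(i-1)}$ by $\cA(n_i,j+1)$ for $1\le i\le m$.
 \item Obtain $\nu^{(i)}$ from $\nu^{(i-1)}$ by $\cA(n_i,\max\{j-1,0\})$ for $m<i\le4m$.
 \item Return $\Ext_\beta(\nu,\nu^{(4m)})$, where $\beta:=n/n'-1\in[0,\alpha_j]$.
\end{enumerate}
Since $n'\ge4m$, the pieces satisfy
\begin{equation}\label{eq:pieces}
 1\le n_i\le2\min_ln_l\le\frac{n'}{2m},\qquad \sum_in_i^2\le\frac{n'^2}{2m}.
\end{equation}
Thus the recursion terminates, and the clock of $\cA(n,j)$ is exactly $nh$.

To reach time $T$, set $n_0:=\lceil\eta^{-1/2}\rceil$ and $j_0:=\lfloor\frac a2\log_Pn_0\rfloor$, where $a>0$ depends only on $P$ and is given by Lemma \ref{lem:cost}.
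Split $\lfloor T/h\rfloor$ into blocks of lengths $n\in[n_0,2n_0]$, and run $\cA(n,j_0)$ on each block in turn.
Call the output $\widetilde\mu_T^N$.

\subsection{Convergence with a Vanishing Fraction of the Steps}

\begin{thm}\label{thm:main}
Under Assumption \ref{ass}, there are $c,C,\eta_0>0$ such that, whenever $\eta\le\eta_0$, the nested algorithm makes at most $C\eta^c\,T/h$ calls to $E_h$ and satisfies
\[
 \bW^2(\widetilde\mu_T^N,\mu_T^N)\le C\eta^cM(\nu_0)
\]
for every initial cloud $\nu_0$.
The same error bound holds at the end of every block.
\end{thm}

We bound the cost and the defect of $\cA(n,j)$ separately.

\begin{lem}\label{lem:cost}
There are $a\in(0,1)$ and $C$, depending only on $P$, such that $\cA(n,j)$ makes at most $C(1+\alpha_0)^jn^{1-a}$ calls to $E_h$.
\end{lem}

\begin{proof}
Put $\vartheta=1+\alpha_0\in(1,2)$.
Let $\kappa_0=(\vartheta+3)/4$, and let $\kappa_j=(\vartheta+3/\vartheta)/4$ for $j\ge1$.
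Then $\kappa:=\sup_j\kappa_j/(1+\alpha_j)<1$.
Choose $a\in(0,1)$ and then $\bar n\ge8m$ so that $\kappa(8m)^a(1+16m/\bar n)\le1$.
The number of calls never exceeds $n$, so the claim holds for $n\le\bar n$ with $C=\bar n$.
For $n>\bar n$, induction bounds the number of calls by
\[
 C\vartheta^j\,4m\kappa_j\Big(\frac n{4m(1+\alpha_j)}+2\Big)^{1-a}
 \le C\vartheta^jn^{1-a}\,\kappa(8m)^a\Big(1+\frac{16m}n\Big)\le C\vartheta^jn^{1-a}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:defect}
The clock variance of $\cA(n,j)$ is at most $2\alpha_0(nh)^2$.
If $n^2h\eta\le1$, its defect from a deterministic cloud $\nu$ satisfies
\[
 \E q\le4C_*\alpha_j\Delta_{nh}(\nu)^2+n^2h\eta M(\nu).
\]
\end{lem}

\begin{proof}
We use induction on $n$, for all $j$ and $\nu$ simultaneously.
Both quantities vanish if $n<8m$.
Otherwise, by \eqref{eq:pieces}, the clock variance is at most
\[
 (1+\beta)\Big(2\alpha_0\sum_i(n_ih)^2+\beta(n'h)^2\Big)\le\alpha_0\Big(\frac1m+1\Big)(nh)^2\le2\alpha_0(nh)^2.
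\]
Since $2\alpha_0\le1/16$ and $(nh)^2\le n^2h\eta\le1$, Proposition \ref{prop:key} applies to the first $i$ recursive calls taken together, for every $i\ge1$.

Write $\Delta=\Delta_{nh}(\nu)$ and $e=n^2h\eta M(\nu)$, and let $R=4C_*\alpha_j\Delta^2+e$ be the desired bound.
Let $Q$ be the expected total defect of the $4m$ recursive calls.
For $t\le nh$ we have $t(t+\eta)M(\nu)\le2e$, and \eqref{eq:pieces} gives $n_{i+1}\le\frac2i(n_1+\dots+n_i)$.
Hence \eqref{eq:k1} and \eqref{eq:k3} give, for $1\le i<4m$,
\[
 \E M(\nu^{(i)})\le C_*(M(\nu)+Q),\qquad
 \E\Delta_{n_{i+1}h}(\nu^{(i)})^2\le C_*\Big(\frac{4\Delta^2}{i^2}+Q+2e\Big).
\]
Also $\Delta_{n_1h}(\nu^{(0)})\le\Delta$.

Apply the induction hypothesis to each recursive call, conditionally on its past.
The calls starting from $\nu^{(i)}$ with $i<m$ have tolerance $\alpha_j/P$.
The others have tolerance at most $P\alpha_j$, and every tolerance is at most $\alpha_0$.
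Using $\sum_{i\ge1}4/i^2\le8$, $\sum_{i\ge m}4/i^2\le8/m$, and $n^2h\eta\le1$, we obtain
\begin{align*}
 Q&\le4C_*\alpha_j\Big(\frac{1+8C_*}P+\frac{8C_*P}m\Big)\Delta^2+16mC_*^2\alpha_0(Q+2e)+\frac{C_*}{2m}(e+Q)\\
  &\le\frac{17C_*}P\,4C_*\alpha_j\Delta^2+\frac{2Q+3e}P\ \le\ \frac R{12}+\frac Q2 .
\end{align*}
Thus $Q\le R/6$.
Finally, by \eqref{eq:k2} and $8C_*\alpha_0\le1$,
\[
 \E q=(1+\beta)Q+\beta(1+\beta)\E W_2^2(\nu,\nu^{(4m)})
 \le2Q+2C_*\alpha_j(\Delta^2+Q+2e)\le3Q+\frac R2\le R.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The choice of $j_0$ gives $(1+\alpha_0)^{j_0}\le n_0^{a/2}$ and $\alpha_{j_0}\le n_0^{-a/2}\le\eta^{a/4}$.
By Lemma \ref{lem:cost}, a block of length $n$ makes at most $C\eta^{a/4}n$ calls.
This proves the cost bound with $c=a/4$.

Each block has $n\le4\eta^{-1/2}$, so $n^2h\eta\le16h\le1$ and $nh\le4\sqrt\eta$.
Apply Lemma \ref{lem:defect} conditionally to each block, and use $\Delta_{nh}^2\le Cnh$.
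At the end of any block, with clock $t$,
\[
 \E q\le\sum_{\text{blocks}}nh\big(C\alpha_{j_0}+n\eta\overline M\big)\le C\eta^c\,\overline M,\qquad v\le4\sqrt\eta\,t.
\]
The error bound follows from \eqref{eq:use}.
By Lemma \ref{lem:coupling}(ii), replacing the final time $h\lfloor T/h\rfloor$ by $T$ does not affect it.
\end{proof}

\subsection{Additional Considerations}\label{subsec:additional}

\paragraph{Short Steps and Degenerate Noise}
If $h$ is too small for the given $N$, we can treat a burst of steps as one step, as suggested in \cite{KNKLC}.
If the noise is degenerate, we can add a little of our own.

\begin{cor}\label{cor:all}
Suppose Assumption \ref{ass} holds for fixed $b$ and $\sigma$, except that $\lambda=0$ is allowed.
Let $N\to\infty$, $h\to0$, and $\omega\to0$ at arbitrary rates, with $M(\nu_0)$ bounded.
Using extrapolations, added Gaussian noise, and $o(T/h)$ calls to $E_h$, one can produce $\widetilde\mu_T^N$ with $\bW(\widetilde\mu_T^N,\mu_T^N)\to0$.
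\end{cor}

\begin{proof}
Consider a burst of $\ell$ steps, with $h'=\ell h\le1$.
Let $x^k$ be the successive configurations, and let $b^k,\sigma^k,\xi^k,r^k,\cF^k$ be the corresponding objects in Assumption \ref{ass}.
Condition on $\cF^0$ and let $\nu$ be the cloud of $x^0$.
Gronwall's inequality gives $\E\|x^k-x^0\|^2\le Ch'M(\nu)$.
With $\xi=\ell^{-1/2}\sum_k\xi^k$, the remainder of the burst is
\[
 \sum_k\big(h(b^k-b^0)+\E[r^k|\cF^k]\big)+\sum_k\big(\sqrt h(\sigma^k-\sigma^0)\xi^k+r^k-\E[r^k|\cF^k]\big).
\]
The first sum has mean square at most $Ch'^2(h'+\omega)M(\nu)$.
The second is a martingale with mean square at most $Ch'(h'+\omega)M(\nu)$.
So the burst is a simulator with step $h'$ and $\omega'=C(h'+\omega)$.
Taking $\ell=\lceil N^{-1/(d+2)}/h\rceil$ makes its parameter \eqref{eq:eta} at most $C(h+\omega+N^{-1/(d+2)})$.
Theorem \ref{thm:main} now proves the claim when $\lambda>0$.

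In general, add independent $\mathcal N(0,\varepsilon hI_d)$ noise to each particle after each call.
This simulates \eqref{eq:sde} with the uniformly elliptic coefficient $(\sigma,\sqrt\varepsilon I_d)$.
By synchronous coupling, that system is within $C\sqrt\varepsilon$ of the original one in $\bW$.
Apply the elliptic case for each fixed $\varepsilon$, and let $\varepsilon\to0$ slowly enough.
\end{proof}

\paragraph{Hidden Variables}
Assumption \ref{ass} allows fast variables that the algorithm never predicts.
For example, let $E_h$ run
\[
 dX_i=V_i\,dt,\qquad \varepsilon\,dV_i=\big(b(X_i,\nu_t)-V_i\big)\,dt+\sigma(X_i,\nu_t)\,dB_i
\]
for a time $h\ge\sqrt\varepsilon$, where $\nu_t$ is the cloud of positions.
Suppose each call starts from arbitrary velocities with $\varepsilon\|V\|^2\le1$.
Then $X(h)-X(0)=\int b\,dt+\int\sigma\,dB-\varepsilon(V(h)-V(0))$, and variation of constants gives $\E\|\varepsilon V(s)\|^2\le C\varepsilon M(\nu_0)$ for $s\le h$.
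Freezing the coefficients shows that the assumption holds with $\omega=C(h+\varepsilon/h^2)$.
Here \eqref{eq:sde} is the overdamped limit of the simulated system.

\subsection{The Single-level Method}

We now return to the basic method of \cite{KNKLC}, without its optional averaging of centered differences.
One cycle consists of $H_R/h$ micro-scale steps followed by the Euler step \eqref{eq:euler}.

\begin{thm}\label{thm:single}
Let $c_0:=\frac12C_*^{-5/2}$ and suppose $h\le H\le c_0H_R$.
If
\[
 \epsilon:=\sqrt{H_R}+(H/h)^2(H_R+\eta)\le\eta_0,
\]
then the cloud $\nu^{(n)}$ after $n$ cycles satisfies $\bW^2(\nu^{(n)},\mu^N_{n(H_R+H)})\le C\epsilon M(\nu_0)$ whenever $n(H_R+H)\le T$.
\end{thm}

\begin{proof}
We iterate over scales, in the manner of Campanato's method in regularity theory.
Let $\tau=H_R+H$ and $D=C_*^2\ge16$.
Let $q$ be the defect of the $n$ cycles, and put
\[
 a_\ell:=D^{-\ell}\sum_{k<n}\E\Delta_{D^\ell\tau}(\nu^{(k)})^2\le CT.
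\]
Each cycle has clock variance at most $\tau^2$.
So if $D^{\ell+1}\tau\le1$ and $k\ge D^{\ell+1}$, we may apply \eqref{eq:k3} to the $D^{\ell+1}$ cycles preceding $\nu^{(k)}$.
Each cycle belongs to at most $D^{\ell+1}$ of these windows.
For $k<D^{\ell+1}$ we use $\Delta_{D^\ell\tau}^2\le CD^\ell\tau$.
Summing over $k$ gives
\[
 a_\ell\le D^{-1/2}a_{\ell+1}+C_*^3\,\E q+C(D^\ell\tau+\eta)\overline M .
\]
Iterating up to the largest $\ell$ with $D^\ell\tau\le1$ yields
\begin{equation}\label{eq:a0}
 a_0\le2C_*^3\,\E q+C(\sqrt\tau+\eta)\overline M .
\end{equation}

The defect of one cycle is at most $(H/h)^2W_2^2(\nu,E_h(\nu))$, where $\nu$ is the cloud after its burn-in.
Apply \eqref{eq:k2} to the single step from $\nu$, and then apply \eqref{eq:k3} to the burn-in to bound $\E\Delta_h(\nu)^2$.
Summing over cycles,
\[
 \E q\le C_*^2(H/H_R)^2a_0+C(H/h)^2(H_R+\eta)\overline M .
\]
Since $2C_*^5c_0^2=1/2$, this and \eqref{eq:a0} give $\E q\le C\epsilon\overline M$.
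The total clock variance is at most $n\tau^2$, so \eqref{eq:use} completes the proof.
\end{proof}

\section{Case Study I: Isotropic Noise}

For constant isotropic noise, a simpler method saves much more.
A \emph{two-step scheme} with coefficients $\beta_k\ge0$ is given by
\begin{equation}\label{eq:twostep}
 \hat\nu_k:=\Ext_{\beta_k}(\nu_{k-1},\nu_k),\qquad\nu_{k+1}:=E_h(\hat\nu_k),
\end{equation}
where $\beta_0=0$ and $\nu_{-1}=\nu_0$.
From now on $t_k,v_k,q_k$ refer to $\nu_k$, the cloud after $k$ calls, and $\delta_k:=W_2(\nu_{k-1},\nu_k)$.

For a run of $n$ calls, define weights by $w_{n-1}=1$ and $w_{k-1}=1+\beta_kw_k$.
Summation by parts gives, for any sequence $(u_k)$,
\begin{equation}\label{eq:weights}
 u_n-u_0=\sum_{k<n}w_k\big(u_{k+1}-u_k-\beta_k(u_k-u_{k-1})\big).
\end{equation}
In particular, with $t_{-1}=0$,
\begin{equation}\label{eq:tvq}
 t_n=h\sum_{k<n}w_k,\quad
 v_n=\sum_{k<n}w_k\beta_k(1+\beta_k)(t_k-t_{k-1})^2,\quad
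 q_n=\sum_{k<n}w_k\beta_k(1+\beta_k)\delta_k^2 .
\end{equation}

\begin{thm}\label{thm:iso}
Suppose $\sigma=\sigma_0I_d$ for a constant $\sigma_0>0$.
Let $K\ge1$, and run \eqref{eq:twostep} with $\beta_k=\beta:=1-1/K$ for $k\ge1$.
Then $t_n\ge Kh(n-K)$.
If $\epsilon:=K^2(\eta+h\log(1/h))\le\eta_0$ and $t_n\le T$, then
\[
 \bW^2(\nu_n,\mu_{t_n}^N)\le C\epsilon M(\nu_0).
\]
\end{thm}

If $\omega\le h$ and $N\ge h^{-d-2}$, then $\eta\le3h$.
Any fixed accuracy then costs $O(\sqrt{h^{-1}\log(1/h)})$ calls in place of $T/h$.
The drift is still an arbitrary Lipschitz function of position and distribution.

\begin{proof}
We have $t_k-t_{k-1}=Kh(1-\beta^k)$ and $w_k\le K$.
This gives the bound on $t_n$, as well as $Knh\le T+1$ and $v_n\le2K^2ht_n$.

Let $\rho_0=\nu_0$, $\rho_{k+1}=G_h\hat\nu_k=\hat\nu_k*g_{\sigma_0^2h}$, and $F=\sigma_0^2h\Ent$.
Put $e_k=W_2(\nu_k,\rho_k)$ and $p_k=W_2(\rho_{k-1},\rho_k)$.
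Assumption \ref{ass} and Lemma \ref{lem:sample} give $\E e_k^2\le Ch\eta\overline M$.
For $k\ge1$,
\[
 \delta_k\le p_k+e_k+e_{k-1},\qquad W_2(\hat\nu_k,\rho_k)\le\beta\delta_k+e_k\le\beta p_k+2e_k+e_{k-1}.
\]
By Theorem \ref{thm:evi} and convexity of the square,
\[
 p_{k+1}^2+F(\rho_{k+1})\le\beta p_k^2+K(2e_k+e_{k-1})^2+F(\rho_k).
\]
Summing over $1\le k<n$ gives
\[
 \frac1K\sum_{k=1}^np_k^2\le p_1^2+F(\rho_1)-F(\rho_n)+9K\sum_{k<n}e_k^2.
\]
Here $p_1^2\le Ch$ and $-\E F(\rho_n)\le Ch\overline M$.
Also $F(\rho_1)\le Ch\log(1/h)$, because $\rho_1\le Ch^{-d/2}$.
Therefore
\[
 \E q_n\le2K\sum_{k<n}\E\delta_k^2\le C\big(K^2h\log(1/h)+K^3nh\eta\big)\overline M\le C\epsilon\overline M,
\]
and \eqref{eq:use} applies.
\end{proof}

\section{Case Study II: Choosing the Step Size for Brownian Particles}

We finally show that the condition $Nh^{d/2}\to\infty$ cannot be removed for two-step schemes.
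In this section $b=0$, $\sigma=I_d$, and $r=0$, so the simulator is exact.
The time skipped by a two-step scheme is $t_n-nh$.

\begin{thm}\label{thm:lower}
Given $d,T,\Gamma,M_0$, and $s_0>0$, there is $c>0$ with the following property.
If $Nh^{d/2}\le\Gamma$ and $M(\nu_0)\le M_0$, then every two-step scheme with $t_n\le T$ and $t_n-nh\ge s_0$ satisfies
\[
 \bW(\nu_n,\mu_{t_n}^N)\ge c\qquad\text{and}\qquad\bW(\hat\nu_{n-1},\mu_{t_n-h}^N)\ge c.
\]
\end{thm}

No smallness of $\eta$ is assumed in this theorem or its proof.
The idea is that a sparse cloud can have a cheap matching only if its particles form clusters, and clusters are expensive in entropy.
For a random cloud $\nu$, let $\Pi(\nu)$ be the law on $\R^{dN}$ of its points in uniformly random order.
Define $\cH(\nu):=\frac1N\mathrm{KL}(\Pi(\nu)\,\|\,g_1^{\otimes N})\ge0$.

\begin{lem}\label{lem:cluster}
Suppose $Nh^{d/2}\le\Gamma$ and $R>\max\{2,\Gamma\}$.
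There is $c_R>0$, depending only on $R$ and $d$, such that for every random cloud $\nu$ with $\E M(\nu)<\infty$,
\[
 \E W_2^2(\nu,E_h(\nu))\ge c_Rh\Big(\frac12-\frac{\cH(E_h(\nu))+d+10}{\log(R/\Gamma)}\Big).
\]
\end{lem}

\begin{proof}
Let $Y\sim\Pi(\nu)$ and $X=Y+\sqrt h\,\xi$, so that $X\sim\Pi(E_h(\nu))$.
Call $i$ \emph{crowded} if more than $R$ of the points $Y_l$ lie within distance $2\sqrt h$ of $Y_i$.
If $i$ is not crowded, then for $\varepsilon\le1$,
\[
 \Pr\big(\min_l|X_i-Y_l|\ge\varepsilon\sqrt h\ \big|\ Y\big)\ge\Pr(|\xi_i|\le1)-C_dR\varepsilon^d .
\]
Any matching moves $X_i$ by at least $\min_l|X_i-Y_l|$.
Choosing $\varepsilon$ small, we find that $\E W_2^2(\nu,E_h(\nu))$ is at least $c_Rh$ times the expected fraction of uncrowded indices.

As a measurable function of $Y$, choose a maximal set $U$ of crowded indices whose points are more than $4\sqrt h$ apart.
The balls of radius $2\sqrt h$ about these points are disjoint, so $|U|\le N/R$.
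Let $V$ be the set of the other crowded indices.
By maximality there is a map $\pi:V\to U$ with $|Y_i-Y_{\pi(i)}|\le4\sqrt h$.
The uncrowded fraction is at least $\frac12-|V|/N$, so it remains to bound $\E|V|$.

Define
\[
 f(x):=3^{-N}\sum_{(U',V',\pi')}\Big(\frac RN\Big)^{|V'|}\prod_{i\notin V'}g_1(x_i)\prod_{i\in V'}g_h(x_i-x_{\pi'(i)}),
\]
where the sum is over disjoint index sets $U',V'$ with $|U'|\le N/R$ and over maps $\pi':V'\to U'$.
Each double product is a probability density.
There are at most $3^N$ pairs of sets and at most $(N/R)^{|V'|}$ maps for each pair, so $\int f\le1$.
Apply Gibbs' inequality, and keep only the term $(U,V,\pi)$ in $f(X)$:
\[
 N\cH(E_h(\nu))\ge\E\log\frac{f(X)}{g_1^{\otimes N}(X)}
 \ge-N\log3+\E\sum_{i\in V}\Big(\log\frac R{Nh^{d/2}}-\frac{|X_i-X_{\pi(i)}|^2}{2h}\Big).
\]
Since $\E[|X_i-X_{\pi(i)}|^2\,|\,Y]\le(16+2d)h$ for $i\in V$, we get $\frac{\E|V|}N\log(R/\Gamma)\le\cH(E_h(\nu))+d+10$.
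\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Identity \eqref{eq:identity} with $z=0$ shows by induction that
\begin{equation}\label{eq:excess}
 \E M(\nu_k)=M(\nu_0)+d\,t_k+\E q_k=\E M(\mu_{t_k}^N)+\E q_k .
\end{equation}
Likewise $\E M(\hat\nu_{n-1})=\E M(\mu^N_{t_n-h})+\E q_n$.
The map $\nu\mapsto\sqrt{\E M(\nu)}$ is $1$-Lipschitz for $\bW$, so it suffices to bound $\E q_n$ below.
We may assume $\E q_n\le1$, and then all the moments in \eqref{eq:excess} are bounded.
Below, $C$ depends only on $d,T,M_0$.

We first bound the entropy.
For any random clouds, $\bW^2(\nu,\zeta)=N^{-1}W_2^2(\Pi(\nu),\Pi(\zeta))$ (see \cite{HM}).
One inequality follows by forgetting labels, and the other by matching the clouds optimally and applying a common random permutation.
Let $\zeta$ be the cloud of $N$ independent standard Gaussians, and put $u_k=\bW^2(\nu_k,\zeta)$.
Theorem \ref{thm:evi} in $\R^{dN}$ and the moment bound give
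\[
 u_{k+1}\le\bW^2(\hat\nu_k,\zeta)+h\big(C-\cH(\nu_{k+1})\big).
\]
Together with \eqref{eq:ext}, this says
\[
 u_{k+1}-u_k-\beta_k(u_k-u_{k-1})\le\beta_k(1+\beta_k)\E\delta_k^2+h\big(C-\cH(\nu_{k+1})\big).
\]
By \eqref{eq:weights} and \eqref{eq:tvq},
\begin{equation}\label{eq:entropy}
 h\sum_{k<n}w_k\cH(\nu_{k+1})\le u_0+\E q_n+Ct_n\le C.
\end{equation}

Next, $w_k\beta_k=w_{k-1}-1$ for $k\ge1$, $w_{n-1}=1$, and $W_2(\hat\nu_k,\nu_{k+1})\le\beta_k\delta_k+\delta_{k+1}$.
Hence
\[
 q_n\ge\sum_{k<n}(w_k-1)\big(\delta_{k+1}^2+\beta_k^2\delta_k^2\big)\ge\frac12\sum_{k<n}(w_k-1)W_2^2(\hat\nu_k,\nu_{k+1}).
\]
Since $h\sum_k(w_k-1)=t_n-nh\ge s_0$, Lemma \ref{lem:cluster} and \eqref{eq:entropy} give
\[
 \E q_n\ge\frac{c_R}2\Big(\frac{s_0}2-\frac C{\log(R/\Gamma)}\Big).
\]
This is positive for a sufficiently large fixed $R$.
\end{proof}

\begin{cor}\label{cor:iff}
Apply the single-level method to Brownian particles, with fixed ratios $H/h>1$ and $H_R/h$ such that $H\le c_0H_R$.
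Let $h\to0$, with $M(\nu_0)$ bounded and $N$ depending on $h$.
The error in $\bW$ after the last complete cycle before $T$ tends to zero if and only if $Nh^{d/2}\to\infty$.
\end{cor}

\begin{proof}
Sufficiency is Theorem \ref{thm:single}.
The method is a two-step scheme with $\beta_k\in\{0,H/h-1\}$, and it skips the fixed fraction $(H-h)/(H+H_R)$ of the elapsed time.
Theorem \ref{thm:lower} therefore applies along any subsequence on which $Nh^{d/2}$ is bounded.
\end{proof}

\begin{rmk}
Convergence of the method does not require convergence of $\bv^{h,N}$.
Let $\nu$ consist of $N$ independent samples from a bounded density, and let $h\ge N^{-2/d}$.
A given particle of $E_h(\nu)$ lies within $\varepsilon N^{-1/d}$ of a particle of $\nu$ with probability at most $C\varepsilon^d$.
Hence
\[
 \E\|\bv^{h,N}\|_{L^2(\nu)}^2=h^{-2}\,\E W_2^2(\nu,E_h(\nu))\ge c\,h^{-2}N^{-2/d}.
\]
Throughout the range $N^{-2/d}\ll h\ll N^{-1/d}$, the estimated velocity diverges in mean square while the predicted distribution converges.
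\end{rmk}

\end{document}
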